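# About the Cost of Central Privacy in Density Estimation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalanne, Garivier and Gribonval (2023) proved that privately estimating a periodic Sobolev density of smoothness $\beta$ from $n$ samples incurs a squared $L^2$ risk of order at least $\max\{n^{-2\beta/(2\beta+1)},(n\alpha)^{-2\beta/(\beta+1)}\}$. Here $\alpha=\epsilon$ under $\epsilon$-differential privacy, and $\alpha=\sqrt\rho$ under $\rho$-zero concentrated differential privacy. We prove this theorem by applying the divergence theorem to the mean of the estimator on a ball of Fourier coefficients. Each of the two rates then comes from the Cauchy–Schwarz inequality. The proof needs no packing, reduction to testing, group privacy or smooth prior. It treats both notions of privacy together and gives an explicit constant for all $n\ge1$ and $\alpha\ge1/n$.

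## 1 Introduction

A published statistic can expose the people whose records produced it. Differential privacy (Dwork et al., 2006) guards against this by limiting the effect of each record on the law of the output. An accurate estimator, however, has to react to its data, so this protection has a statistical price.

This article concerns that price in density estimation. A trusted curator holds independent samples $\mathbf X=(X_1,\dots,X_n)$ from a smooth density $f$ on $[0,1]$ and releases an estimate $\hat f$. How small can $\mathbb E\|\hat f-f\|_{L^2}^2$ be when the privacy budget may depend on $n$? Lalanne, Garivier and Gribonval (2023), abbreviated LGG below, answered this question for periodic Sobolev densities under concentrated privacy, and nearly answered it under pure privacy. Their upper bound is a short bias–variance computation. The difficulty lies in their lower bound (their Theorem 5), of which we give a simpler proof.

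### 1.1 Related work

**Rates.** Wasserman and Zhou (2010) analyzed private projection estimators at a fixed budget. Barber and Duchi (2014) allowed a varying budget for Lipschitz densities. LGG treated every integer smoothness, and Lalanne and Gadat (2024) extended this to real smoothness and higher dimension. Under pure privacy, the lower bound of LGG is attained by wavelet estimators with Laplace noise (see Cai, Chakraborty and Vuursteen, 2025, Section 3.2).

**Proofs by testing.** LGG perturb the uniform density by smooth bumps. They use Fano's lemma for the sampling term, a private Fano lemma for pure privacy, and a private Assouad lemma for concentrated privacy, building on Acharya, Sun and Zhang (2021). This route can be shortened by using Assouad's lemma throughout, together with the total variation contraction of Barber and Duchi (2014, Theorem 2).

**Proofs by differentiation.** The closest work to ours is the score attack of Cai, Wang and Zhang (2023), which grew out of fingerprinting (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015). Identity (7) below and the comparison with a resampled dataset come from their Theorem 2.1. They also use Fourier submodels, for Sobolev regression. They conclude by applying Stein's lemma under a suitable product prior. Cai, Chakraborty and Vuursteen (2024) conclude instead with the van Trees inequality (Gill and Levit, 1995), on a wavelet submodel. Cai and Li (2026) give a van Trees inequality under concentrated privacy; we cite that preprint from memory and have not compared it in detail.

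Two other ideas are borrowed. Using concentrated privacy through the $\chi^2$ divergence appears in Nikolov and Tang (2024), for unbiased estimators. Handling bias by integrating its derivative in the Cramér–Rao inequality goes back to Hodges and Lehmann (1951) and, in several dimensions, to Chentsov (1982).

### 1.2 Contributions

Our contribution is a combination of these ideas that proves the theorem of LGG directly from the definitions. It rests on three observations.

1. The Sobolev class contains a Euclidean ball of trigonometric densities of the right radius. No bump functions are needed.
2. On this ball, the mean of any estimator is a polynomial map, and the risk controls its flux through the boundary. There is no prior to design, no prior information to compute and no regularity condition to check.
3. The divergence of this map is a single covariance, which yields both rates. Privacy is applied only to datasets that differ in one entry.

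| | Hard family | Reduction | Privacy step |
|---|---|---|---|
| LGG | Bumps on a hypercube, Varshamov–Gilbert code | Fano and Assouad, with KL estimates | Private Fano lemma, couplings of mixtures |
| Shortened testing route | Bumps on a hypercube | Assouad and Le Cam, with KL estimates and Pinsker | Contraction theorem for product measures |
| Score attack, van Trees | Fourier or wavelet submodel with a smooth product prior | Stein or van Trees, with the prior's Fisher information | Resampling, plus truncation for approximate privacy |
| This article | A ball | Divergence theorem | Resampling and Cauchy–Schwarz |

*Table 1: Ingredients of the lower bounds.*

Section 2 introduces privacy and Section 3 states the results. The complete proof of the lower bound consists of Lemma 1 and Appendix C, and it invokes no result from statistics or privacy. We also include the usual proof of the upper bound, so that the optimality statement is complete.

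## 2 Central Differential Privacy

Two datasets $\mathbf x,\mathbf y\in[0,1]^n$ are *neighbors* if they differ in at most one entry. A mechanism $M$ is a Markov kernel on $[0,1]^n$, and an estimator is a mechanism with values in $L^2([0,1])$. Write $P$ and $Q$ for the laws of $M(\mathbf x)$ and $M(\mathbf y)$.

- $M$ is **$\epsilon$-DP** if $P(S)\le e^\epsilon Q(S)$ for all neighbors and all measurable $S$.
- $M$ is **$\rho$-zCDP** (Bun and Steinke, 2016) if, for all neighbors, $P\ll Q$ and
$$D_t(P\|Q):=\frac1{t-1}\ln\int\Big(\frac{dP}{dQ}\Big)^t dQ\le\rho t\qquad\text{for all }t>1.$$

We call $M$ **$\alpha$-private** if it is $\alpha$-DP or $\alpha^2$-zCDP. The lower bound uses only the following consequence.

**Lemma 1 (Changing one entry).** *Let $M$ be $\alpha$-private with $\alpha\le1$, and let $\mathbf x,\mathbf y$ be neighbors. For every measurable real function $h$ with $\mathbb E[h(M(\mathbf y))^2]<\infty$,*
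$$\mathbb E[h(M(\mathbf x))]\le\mathbb E[h(M(\mathbf y))]+\alpha\sqrt{8\,\mathbb E[h(M(\mathbf y))^2]}.$$

*Proof.* Let $w=dP/dQ$. The two means differ by $\int h\,(w-1)\,dQ$, so by Cauchy–Schwarz it suffices to show that $\int(w-1)^2dQ\le8\alpha^2$. Under DP, $e^{-\alpha}\le w\le e^\alpha$, hence $|w-1|\le e^\alpha-1\le2\alpha$. Under zCDP, the integral equals $e^{D_2(P\|Q)}-1\le e^{2\alpha^2}-1\le(e^2-1)\alpha^2$. ∎

## 3 Estimation of Periodic Sobolev Densities

Fix an integer $\beta\ge1$ and $L>0$. As in LGG, the class $\Theta_{L,\beta}$ consists of the probability densities $f\in\mathcal C^\beta([0,1])$ such that
$$\int_0^1\big(f^{(\beta)}\big)^2\le L^2\qquad\text{and}\qquad f^{(j)}(0)=f^{(j)}(1)\quad\text{for }0\le j<\beta.$$
The worst-case risk of an estimator, which includes its internal randomness, is
$$\mathcal R(\hat f):=\sup_{f\in\Theta_{L,\beta}}\mathbb E_{\mathbf X\sim f^{\otimes n}}\|\hat f(\mathbf X)-f\|_{L^2}^2 .$$

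### 3.1 Utility of projection estimators

Let $\phi_1=1$, $\phi_{2k}(x)=\sqrt2\sin(2\pi kx)$ and $\phi_{2k+1}(x)=\sqrt2\cos(2\pi kx)$. Take centered variables $Z_1,\dots,Z_N$ of variance $\sigma^2$, independent of each other and of the data, and set
$$\hat f^{\rm proj}:=\sum_{j=1}^N\frac1n\Big(\sum_{i=1}^n\phi_j(X_i)+Z_j\Big)\phi_j .$$

**Lemma 2 (Bias and variance).** $\ \mathcal R(\hat f^{\rm proj})\le L^2N^{-2\beta}+2N/n+N\sigma^2/n^2$.

Appendix B recalls the standard proof.

### 3.2 Privacy and choice of the truncation

**Theorem 1 (Upper bounds; LGG, Theorem 4).** *If $n\sqrt\rho\ge1$, there is a $\rho$-zCDP projection estimator with*
$$\mathcal R(\hat f^{\rm proj})\le(L^2+20)\max\Big\{n^{-\frac{2\beta}{2\beta+1}},(n\sqrt\rho)^{-\frac{2\beta}{\beta+1}}\Big\}.$$
*If $n\epsilon\ge1$, there is an $\epsilon$-DP projection estimator with*
$$\mathcal R(\hat f^{\rm proj})\le(L^2+132)\max\Big\{n^{-\frac{2\beta}{2\beta+1}},(n\epsilon)^{-\frac{2\beta}{\beta+3/2}}\Big\}.$$

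*Proof.* Changing one entry moves each sum $\sum_i\phi_j(X_i)$ by at most $2\sqrt2$. By Fact 1 (Appendix A), Gaussian noise with $\sigma^2=4N/\rho$ gives $\rho$-zCDP, and Laplace noise with $\sigma^2=16N^2/\epsilon^2$ gives $\epsilon$-DP. In each case, write the maximum in the statement as $\nu^{-2\beta}$, where $\nu\ge1$, and take $N=\lceil\nu\rceil\le2\nu$. The first two terms of Lemma 2 sum to at most $(L^2+4)\nu^{-2\beta}$. The third is at most $16\nu^{-2\beta}$ in the Gaussian case and $128\nu^{-2\beta}$ in the Laplace case. ∎

### 3.3 Lower bound and minimax optimality

**Theorem 2 (Integrated lower bound; LGG, Theorem 5).** *Let $A:=(2\pi)^\beta\max\{2,1/L\}$. For every $n\ge1$, every $\alpha\ge1/n$ and every $\alpha$-private estimator $\hat f$,*
$$\mathcal R(\hat f)\ge\frac1{4^\beta(A+4)^2}\max\Big\{n^{-\frac{2\beta}{2\beta+1}},(n\alpha)^{-\frac{2\beta}{\beta+1}}\Big\}.$$

LGG state this for $n\ge n_0$ and $\alpha\ge c_0/n$, with unspecified constants depending on $L$ and $\beta$. Here $n_0=c_0=1$.

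*Proof idea.* Let $N$ Fourier coefficients $\theta$ range over a ball of radius $r\asymp N^{-\beta}$. Let $m(\theta)$ be the mean of their estimate, and let $R^2$ be the risk. If $R\le r/2$, the outward component of $m$ on the boundary is at least $r/2$, so $\operatorname{div}m\ge N/2$ somewhere inside. But $\operatorname{div}m$ is the covariance between the estimation error and the score of the sample. Independence of the samples bounds it by $R\sqrt{2nN}$, and privacy bounds it by $4n\alpha R$. Choosing $N$ gives the two rates.

Appendix C contains the full proof.

**On optimality.** Theorems 1 and 2 together give the minimax rate under $\rho$-zCDP and show that projection estimators attain it.

**On real smoothness.** The proof uses the smoothness constraint only in the Fourier form (1), and it needs only $\beta\ge1/2$. Theorem 2 therefore also holds for every real $\beta\ge1/2$, with the class defined by the ellipsoid of Appendix B.

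## 4 Conclusion

The two regimes of private Sobolev density estimation correspond to two bounds on one quantity, the divergence of the estimator's mean. Accuracy in $N$ directions forces it to be of order $N$, while sampling and privacy each limit it. The argument uses the fact that a Sobolev class contains large Euclidean balls. We do not claim a simplification of LGG's separate results on Lipschitz densities, and we do not treat approximate privacy.

## Appendix A. A result from the literature

This fact is used only for the upper bounds.

**Fact 1 (Dwork et al., 2006; Bun and Steinke, 2016).** *Let $F:[0,1]^n\to\mathbb R^N$ satisfy $\|F(\mathbf x)-F(\mathbf y)\|_p\le\Delta_p$ for all neighbors and $p=1,2$. Adding independent centered Laplace variables of variance $2\Delta_1^2/\epsilon^2$ to the coordinates of $F$ gives an $\epsilon$-DP mechanism. Adding independent centered Gaussian variables of variance $\Delta_2^2/(2\rho)$ gives a $\rho$-zCDP mechanism.*

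## Appendix B. Proof of Lemma 2

Let $f\in\Theta_{L,\beta}$ and $c_j=\int f\phi_j$. Integrate by parts $\beta$ times. The boundary terms vanish by periodicity, and Parseval's identity gives
$$\sum_{j\ge1}\big(2\pi\lfloor j/2\rfloor\big)^{2\beta}c_j^2\le L^2.$$
Since $2\lfloor j/2\rfloor\ge N$ for $j>N$, it follows that $\sum_{j>N}c_j^2\le L^2N^{-2\beta}$. For $j\le N$, the $j$th coefficient of $\hat f^{\rm proj}$ has mean $c_j$ and variance at most $2/n+\sigma^2/n^2$. Summing over $j$ proves the lemma. ∎

## Appendix C. Proof of Theorem 2

Put $R:=\mathcal R(\hat f)^{1/2}$, which we may assume finite. Let $N\ge1$ be an integer, chosen at the end. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of $\mathbb R^N$.

**A ball of densities.** Let $\psi(x):=\big(\sqrt2\cos(2\pi kx)\big)_{k=1}^N$. Its coordinates are orthonormal in $L^2([0,1])$ and have integral zero. Let $B\subset\mathbb R^N$ be the closed ball with center $0$ and radius $r:=1/(AN^\beta)$, so that $(2\pi N)^\beta r=\min\{1/2,L\}$. For $\theta\in B$, set
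$$f_\theta:=1+\langle\theta,\psi\rangle .$$
This function is smooth and periodic, and it has integral $1$. Moreover $|f_\theta-1|\le\sqrt{2N}\,r\le1/2$, and
$$\int_0^1\big(f_\theta^{(\beta)}\big)^2=\sum_{k=1}^N(2\pi k)^{2\beta}\theta_k^2\le L^2.\tag{1}$$
Hence $f_\theta\in\Theta_{L,\beta}$. Write $\mathbb E_\theta$ for the expectation when $\mathbf X\sim f_\theta^{\otimes n}$, and let $U:=\int_0^1\hat f(\mathbf X)\,\psi\in\mathbb R^N$. By Bessel's inequality,
$$\mathbb E_\theta|U-\theta|^2\le R^2\qquad\text{for all }\theta\in B.\tag{2}$$

**Accuracy forces a large divergence.** The function $u(\mathbf x):=\mathbb E[U\mid\mathbf X=\mathbf x]$ does not depend on $\theta$, and it is integrable by (2) at $\theta=0$. Therefore
$$m(\theta):=\mathbb E_\theta U=\int_{[0,1]^n}u(\mathbf x)\prod_{i=1}^n\big(1+\langle\theta,\psi(x_i)\rangle\big)\,d\mathbf x\tag{3}$$
is a polynomial in $\theta$. By (2), $|m(\theta)-\theta|\le R$, so $\langle m(\theta),\theta/r\rangle\ge r-R$ on the sphere $\partial B$. The area of $\partial B$ is $N/r$ times the volume of $B$. The divergence theorem thus gives
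$$\frac1{\operatorname{vol}B}\int_B\operatorname{div}m=\frac1{\operatorname{vol}B}\int_{\partial B}\langle m(\theta),\theta/r\rangle\ge\frac Nr(r-R).\tag{4}$$
For the rest of the proof, fix one $\theta\in B$ at which
$$D:=\operatorname{div}m(\theta)\ge N(1-R/r).\tag{5}$$

**The divergence is a covariance.** Let $s:=\psi/f_\theta$. Since $f_\theta\ge1/2$, for every $v\in\mathbb R^N$,
$$\mathbb E_\theta\,s(X_i)=\int_0^1\psi=0,\qquad\mathbb E_\theta\langle v,s(X_i)\rangle^2=\int_0^1\frac{\langle v,\psi\rangle^2}{f_\theta}\le2|v|^2.\tag{6}$$
The product rule in (3) gives $\partial_km_k(\theta)=\sum_i\mathbb E_\theta[U_k\,s_k(X_i)]$. Summing over $k$, and using that $s(X_i)$ is centered,
$$D=\sum_{i=1}^n\mathbb E_\theta\langle U-\theta,s(X_i)\rangle.\tag{7}$$

**Sampling term.** The vectors $s(X_i)$ are independent and centered, and $\mathbb E_\theta|s(X_i)|^2\le2N$ by (6). By (7), (2) and Cauchy–Schwarz,
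$$D\le R\,\Big(\mathbb E_\theta\Big|\sum_{i=1}^ns(X_i)\Big|^2\Big)^{1/2}\le R\sqrt{2nN}.\tag{8}$$

**Privacy term, for both DP and zCDP.** Suppose that $\alpha\le1$, and fix $i$. Let $\mathbf X'$ be $\mathbf X$ with $X_i$ replaced by an independent copy. Let $U':=\int_0^1\hat f(\mathbf X')\,\psi$, computed with fresh internal randomness. Then $U'$ has the law of $U$ and is independent of $X_i$. Applying (6) with $v=U'-\theta$, and then (2),
$$\mathbb E_\theta\langle U'-\theta,s(X_i)\rangle=0,\qquad\mathbb E_\theta\langle U'-\theta,s(X_i)\rangle^2\le2R^2 .$$
Conditionally on the neighbors $\mathbf X,\mathbf X'$, apply Lemma 1 to $\hat f$ and $h(g)=\langle\int g\psi-\theta,s(X_i)\rangle$. Then average over $\mathbf X,\mathbf X'$, using the concavity of the square root:
$$\mathbb E_\theta\langle U-\theta,s(X_i)\rangle\le0+\alpha\sqrt{8\cdot2R^2}=4\alpha R .$$
Summing over $i$ in (7) gives
$$D\le4n\alpha R.\tag{9}$$

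**Choice of $N$.** Let $\nu:=\min\{n^{1/(2\beta+1)},(n\alpha)^{1/(\beta+1)}\}\ge1$ and $N:=\lceil\nu\rceil\le2\nu$. Then $D\le4N^{\beta+1}R$ in both cases:

- If $\nu=n^{1/(2\beta+1)}$, then $n\le N^{2\beta+1}$, and the bound follows from (8).
- Otherwise $n\alpha=\nu^{\beta+1}<n^{(\beta+1)/(2\beta+1)}\le n$. So $\alpha<1$ and $n\alpha\le N^{\beta+1}$, and the bound follows from (9).

Comparing with (5),
$$1\le\frac Rr+4N^\beta R=(A+4)N^\beta R\le(A+4)(2\nu)^\beta R .$$
Hence $R^2\ge4^{-\beta}(A+4)^{-2}\nu^{-2\beta}$, and $\nu^{-2\beta}$ is the maximum in the statement. ∎
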